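# Compiling Propositional Temporal Planning with Self-Overlap and Deadlines into Petri Nets: Decidability and Exact Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal planning over dense time is undecidable when actions may overlap with copies of themselves. We show that a deadline restores decidability, even though it does not bound the length of plans. We consider PDDL 2.1 problems with positive constant duration bounds and no continuous change, whose numeric fluents, if any, are resources in the sense of Petri nets. We compile plan existence within a deadline into Petri net reachability. This makes a sufficient time quantum computable, and also the optimal makespan of every solvable problem.

For propositional problems with a deadline we determine the exact complexity. The problem is NEXPTIME-complete if one action may self-overlap. If two or more may, it is EXPSPACE-complete when their durations are fixed, and Ackermann-complete as soon as one of these durations may vary. The worst-case quantum is doubly exponentially small in the first two cases, and has no primitive recursive bound in the third.

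## Introduction

A planner searches for actions that lead from an initial state to a goal. In temporal planning, actions take time and can run in parallel, so a plan must also say when each one starts and how long it lasts. PDDL 2.1 (Fox and Long 2003) places actions on a dense timeline, where interfering actions only need to be a non-zero distance apart. The language permits *self-overlap*: an action can start again while earlier copies are still running, as when items are placed one after another on a conveyor belt.

Self-overlap is known to be expensive. Over discrete time it makes propositional temporal planning EXPSPACE-complete (Rintanen 2007). Over dense time, Gigante et al. (2022) proved that the problem is PSPACE-complete without self-overlap. With self-overlap, they proved it EXPSPACE-complete if a minimum separation $\epsilon$ is given, and undecidable otherwise.

Micheli, Scala, and Valentini (2026) recently compiled temporal planning into discrete PDDL+. Their compilation excludes self-overlap, and its completeness proof reads the time quantum $\delta$ off a plan that is already known. This leaves two questions. Can one plan exactly in the presence of self-overlap? And how small does $\delta$ have to be?

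We answer both questions for problems with a deadline, which is the decision version of makespan minimization. Arbitrarily many actions fit before a deadline, so even decidability is not evident, and to our knowledge it was not known. We assume positive constant duration bounds and no continuous change, and we count simultaneous copies of an action separately. We prove decidability for problems whose numeric fluents are resources. For propositional problems we obtain the classification in Table 1.

| Actions that may self-overlap | Complexity | Worst-case $1/\delta$ |
|---|---|---|
| One | NEXPTIME-complete | doubly exponential |
| Two or more, all of fixed duration | EXPSPACE-complete | doubly exponential |
| Two or more, at least one of variable duration | Ackermann-complete | computable, no primitive recursive bound |

*Table 1: Propositional temporal planning with a deadline. Numbers are written in binary. The number of actions that may not self-overlap is unrestricted.*

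Our compilation cuts time into unit intervals and executes them side by side. We take this idea from the time-bounded verification of Ouaknine, Rabinovich, and Worrell (2009). Their logics and automata do not directly apply here, because starts and ends must be matched one to one. Pradhan and McMillan (2026) prove that a matching constraint of this kind is inexpressible in future metric temporal logic and in linear hybrid automata. That the lag between two timed components can act as a Petri net counter is known from communicating timed automata (Krčál and Yi 2006; Clemente et al. 2013). Our main lower bound obtains any number of counters from just two self-overlapping actions.

Finally, we show that the Ackermannian cost comes from enforcing duration bounds exactly. If they may be missed by a given positive tolerance, nondeterministic exponential time suffices for all propositional problems with a deadline.

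## Background

We follow the formalization of Micheli, Scala, and Valentini (2026), and add a set of actions that may self-overlap.

**Definition 1.** A **temporal planning problem** is a tuple $\Pi=(F,X,I,A^i,A^d,O,G)$ where:

- $F$ and $X$ are finite sets of boolean and numeric fluents, $I$ is the initial state and $G$ is the goal formula;
- $A^i$ is a finite set of instantaneous actions, each with a precondition and effects;
- $A^d$ is a finite set of durative actions, and each $a\in A^d$ has rational bounds $0<l_a\le u_a$, an invariant $\gamma_a$, and instantaneous start and end actions $a_\vdash$ and $a_\dashv$;
- $O\subseteq A^d$ is the set of actions that may self-overlap.

The duration of $a$ is *fixed* if $l_a=u_a$, and *variable* otherwise. A *snap* is an element of $A^i$, a start or an end. Two snaps *interfere* if one writes a fluent that the other reads, or if both assign the same fluent.

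**Definition 2.** A **plan** is a finite multiset of *instances* $(t,a,d)$ with $t,d\in\mathbb Q_{\ge0}$, where $d=0$ for $a\in A^i$ and $l_a\le d\le u_a$ for $a\in A^d$. An instantaneous instance contributes an occurrence of $a$ at time $t$. A durative instance contributes $a_\vdash$ at $t$ and $a_\dashv$ at $t+d$. The occurrences at one time form a *happening*, and $s(\tau)$ is the state after all happenings at times $\le\tau$. The plan is **valid** if:

1. in every happening, all preconditions hold in the preceding state and no two occurrences interfere;
2. $s(\tau)\models\gamma_a$ for every durative instance $(t,a,d)$ and every $\tau\in[t,t+d)$;
3. the final state satisfies $G$;
4. for each $a\in A^d\setminus O$, the intervals $[t,t+d]$ of its instances are disjoint.

The *makespan* is the time of the last happening.

Instances are never merged. If two of them start together, the start snap occurs twice, and condition 1 applies to the two occurrences. This point does not arise without self-overlap, but our results on variable durations depend on it. Occurrences that do not interfere can be executed one at a time, in any order, without changing the result or the truth of their preconditions.

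Condition 4 can be compiled away with the running flag of Micheli, Scala, and Valentini. For $a\notin O$, the snap $a_\vdash$ requires $\neg r_a$ and sets $r_a$, and $a_\dashv$ clears it. Starts and ends of $a$ must then alternate at distinct times. Our upper bounds assume that these flags have been added.

Unrestricted numeric planning is undecidable (Helmert 2002), and any sequence of instantaneous actions fits before a positive deadline. Some restriction on $X$ is therefore necessary.

**Definition 3.** $\Pi$ is **propositional** if $X=\emptyset$. More generally, it is a **resource problem** if:

- initial numeric values are natural numbers, and numeric atoms have the form $x\ge c$ with $c\in\mathbb N$;
- numeric atoms occur only positively in preconditions and invariants (the goal may negate them);
- a snap changes $x$ only by adding an integer constant, and if it subtracts $c>0$ then $x\ge c$ is a conjunct of its precondition.

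**Definition 4.** The **deadline problem** asks, given $\Pi$ and $T\in\mathbb Q_{\ge0}$, whether $\Pi$ has a valid plan of makespan at most $T$. Let $1/g$ be the least common denominator of $T$ and the duration bounds. If such a plan exists, the **granularity** $N(\Pi,T)$ is the least $N$ for which one exists with all happenings at multiples of $\delta=g/N$.

We write $n$ for the size of the input, with numbers in binary. We rescale time so that $g=1$. Then all bounds are integers, $l_a\ge1$, and $T$ is an integer at most exponential in $n$. The following is the usual region argument (Alur and Dill 1994).

**Lemma 1 (Retiming).** Suppose that $0=c_0<\dots<c_m<1$ include the fractional parts of all happening times of a valid plan. Replacing them by any rationals $0=c'_0<\dots<c'_m<1$ gives a valid plan, whose makespan compares with each integer as before.

*Proof.* The order of the happenings is unchanged. How a time, or a difference of two times, compares with an integer depends only on the integer parts and on the order of the fractional parts and $0$. ∎

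The target of our compilation is the following standard presentation of Petri nets.

**Definition 5.** A **vector addition system with states** (VASS) has a finite control and finitely many counters over $\mathbb N$. A transition changes the control state and adds an integer vector to the counters, provided that none becomes negative. An *accepting run* leads from the initial to the final control state, with all counters zero at both ends.

Deciding whether an accepting run exists is in Ackermann (Leroux and Schmitz 2019) and is Ackermann-hard (Czerwiński and Orlikowski 2021; Leroux 2021). Here Ackermann is the class $\mathbf F_\omega$ (Schmitz 2016). It is closed under primitive recursive reductions, which also define hardness, and its hard problems are not primitive recursive.

## Compile Temporal Planning into Petri Nets

Fix a resource problem $\Pi$ and a deadline $T$. We define a VASS $\mathcal V$.

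We say that the time $r+c$, with $r\in\{0,\dots,T\}$ and $0\le c<1$, lies in *row* $r$ and *column* $c$. Intuitively, $\mathcal V$ guesses the state in which each row begins, and then executes all rows together, one column after another. At the end it checks that every row finishes in the state guessed for the next one. Since $l_a\ge1$, each durative instance starts in some row $i$ and ends in a row $j>i$. If its two snaps lie in different columns, a counter records that one of them is still owed.

We begin with the data. The control has a flag $\mathit{first}$, initially true, that marks column $0$. For each row $r$ it also stores:

- two valuations of $F$, the entry valuation $\mathit{in}_r$ and the current valuation $\mathit{val}_r$;
- the set $L_r$ of snaps executed in the current column, initially empty;
- for each $a\in A^d$, a bit $\mathit{held}_{a,r}$, initially true, and a bit $\mathit{need}_{a,r}$, initially false.

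The sets $L_r$ play the role of the locks of Micheli, Scala, and Valentini. The bit $\mathit{held}_{a,r}$ says that $\gamma_a$ has been verified in row $r$ after every column so far. The bit $\mathit{need}_{a,r}$ says that it must be verified from now on.

For each $x\in X$, a counter $x_r$ holds its current value in row $r$, and a counter $\hat x_r$ holds its entry value when $r\ge1$. For each $a\in A^d$ and rows $i<j$, there are counters

$$\mathit{long}_{a,i,j}\ \text{ if } l_a\le j-i<u_a,\qquad \mathit{short}_{a,i,j}\ \text{ if } l_a<j-i\le u_a .$$

Actions of fixed duration have no counters.

To *verify* a precondition or invariant in row $r$, we guess a set of its numeric atoms whose truth makes it hold under $\mathit{val}_r$. We test each guessed atom $x\ge c$ by subtracting $c$ from $x_r$ and adding it back. Numeric atoms occur positively, so this can succeed exactly when the formula holds.

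We use three operations. A failed requirement blocks the run.

- $\mathrm{exec}(h,r)$ requires that $r<T$ or $\mathit{first}$ holds, and that $h$ interferes with no member of $L_r$. It verifies the precondition of $h$ in row $r$, applies the effects of $h$ there, and adds $h$ to $L_r$.
- $\mathrm{start}(a,i,j)$ performs $\mathrm{exec}(a_\vdash,i)$, requires $\mathit{held}_{a,r}$ for $i<r<j$, and sets $\mathit{need}_{a,r}$ for $i\le r<j$.
- $\mathrm{end}(a,j)$ performs $\mathrm{exec}(a_\dashv,j)$ and requires $\mathit{held}_{a,j}$.

A run begins with a *prologue*, which loads $I$ into row $0$. For each $r\ge1$, it guesses $\mathit{in}_r=\mathit{val}_r$ and increments each pair $x_r,\hat x_r$ together any number of times. The run continues with any sequence of the following *moves*.

- **M1.** $\mathrm{exec}(a,r)$, for $a\in A^i$.
- **M2.** $\mathrm{start}(a,i,j)$ together with $\mathrm{end}(a,j)$, for $l_a\le j-i\le u_a$.
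- **M3.** Either $\mathrm{start}(a,i,j)$ with an increment of $\mathit{long}_{a,i,j}$, or $\mathrm{end}(a,j)$ with a decrement of it.
- **M4.** Either $\mathrm{end}(a,j)$ with an increment of $\mathit{short}_{a,i,j}$, or $\mathrm{start}(a,i,j)$ with a decrement of it.
- **M5.** Close the column. For every $a$ and $r$, either verify $\gamma_a$ in row $r$, or require $\neg\mathit{need}_{a,r}$ and clear $\mathit{held}_{a,r}$. Then empty every $L_r$ and clear $\mathit{first}$.

Immediately after a move M5, the run may enter the *epilogue*. For each $r\ge1$, this requires $\mathit{val}_{r-1}=\mathit{in}_r$ and decrements each pair $x_{r-1},\hat x_r$ together any number of times.

The epilogue then checks the goal. Let $K$ exceed every constant in $G$. For each $x$, guess $v_x\in\{0,\dots,K\}$ and subtract it from $x_T$, allowing further decrements if $v_x=K$. The final control state is reached if $G$ holds under $\mathit{val}_T$ and the values $v_x$.

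**Additional intuition on invariants.** An invariant can act as a zero test, since it may be falsified only when no copy of its action is running. If durations in $(0,1]$ were allowed, two actions could in this way simulate a two-counter machine within one time unit. Positive lower bounds prevent this. Every instance reaches a row boundary, so the instances of an action cover only a prefix and a suffix of each row. The bits $\mathit{held}$ and $\mathit{need}$ track exactly these two parts.

## Theoretical Properties

We first prove the compilation correct and then derive its consequences.

**Theorem 1 (Soundness).** If $\mathcal V$ has an accepting run with $M$ columns, then for every $N\ge M$ the resource problem $\Pi$ has a valid plan of makespan at most $T$ with all happenings at multiples of $1/N$.

*Proof.* Number the columns from $0$. A snap executed in row $r$ and column $k$ is placed at time $r+k/N$. Row $T$ executes snaps only in column $0$, so the deadline is met.

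The counters $\mathit{long}$ and $\mathit{short}$ begin and end at zero and are never negative. We can therefore match the increments of each one bijectively with later decrements. Each matched pair, and each move M2, defines a durative instance. Its duration is $j-i$ for M2, lies in $[j-i,\,j-i+1)$ for M3, and lies in $(j-i-1,\,j-i]$ for M4. In each case the side conditions put it in $[l_a,u_a]$. Moves M1 define the instantaneous instances.

The epilogue brings $x_{r-1}$ and $\hat x_r$ to zero, so they were equal. Thus every row begins in the state in which the previous row ends. By induction on rows and columns, the state of row $r$ when column $k$ closes is $s(r+k/N)$. We now check validity.

1. The sets $L_r$ exclude interference. Each precondition was verified when its snap was executed, and no other occurrence in that happening writes a fluent that it reads. So it held before the happening.
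2. Consider an instance from row $i$, column $k$, to row $j$, column $k'$. We need $\gamma_a$ in row $i$ at columns $\ge k$, in rows $i<r<j$ at all columns, and in row $j$ at columns $<k'$. The first is enforced by $\mathit{need}_{a,i}$. The second is enforced by $\mathit{held}_{a,r}$ for columns $<k$ and by $\mathit{need}_{a,r}$ for the rest. The third is enforced by $\mathit{held}_{a,j}$.
3. Since $x_T$ ends at zero, $v_x$ is the minimum of $K$ and the final value of $x$. The atoms of $G$ are therefore evaluated correctly.

Condition 4 follows from the running flags. ∎

**Theorem 2 (Completeness).** If the resource problem $\Pi$ has a valid plan of makespan at most $T$, then $\mathcal V$ has an accepting run.

*Proof.* As columns, take $0$ and the fractional parts of the happening times, in increasing order. For row $r$, the prologue guesses the state just before time $r$. In each column we execute the occurrences that the plan has there.

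Instantaneous instances use M1. Consider a durative instance from $i+c$ to $j+c'$.

- If $c=c'$, it uses M2.
- If $c<c'$, its duration lies in $(j-i,\,j-i+1)$. The bounds are integers, so $l_a\le j-i<u_a$. The instance uses M3, and the increment comes first.
- If $c>c'$, then likewise $l_a<j-i\le u_a$. The instance uses M4, and again the increment comes first.

By condition 1, no $\mathrm{exec}$ blocks. In M5 we verify $\gamma_a$ whenever it is true. The requirements involving $\mathit{held}$ and $\mathit{need}$ then demand $\gamma_a$ only at the positions listed in item 2 of the previous proof, where it holds by condition 2. The epilogue succeeds because the guesses were correct and the goal holds. ∎

**Theorem 3 (Decidability).** For resource problems, with any set $O$:

1. the deadline problem is decidable and belongs to Ackermann;
2. from $\Pi$ and $T$ one can compute $M$ such that, if a plan meets the deadline, then one does so with quantum $g/N$ for every $N\ge M$;
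3. if $\Pi$ is solvable, one can compute the infimum of the makespans of its valid plans, and decide whether it is attained.

*Proof.* The VASS $\mathcal V$ can be built in doubly exponential time, so item 1 follows from Theorems 1 and 2. For item 2, decide whether an accepting run exists. If it does, find one by enumeration and apply Theorem 1.

For item 3, scale the duration bounds to integers. By Lemma 1, a makespan in $(m,m+1)$ can be brought arbitrarily close to the integer $m$. The infimum is therefore the least $m$ for which the deadline $m+\frac12$ can be met. Trying $m=0,1,\dots$ finds it. It is attained exactly when the deadline $m$ can be met. ∎

## Complexity Analysis

For $p,q\in\mathbb N\cup\{\infty\}$, let $\mathrm{TP}(p,q)$ be the deadline problem for propositional problems in which $O$ has at most $p$ actions of fixed duration and at most $q$ of variable duration. The next theorem covers every case that allows self-overlap.

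**Theorem 4 (Trichotomy).** $\mathrm{TP}(p,q)$ is:

- (a) NEXPTIME-complete if $p+q=1$;
- (b) EXPSPACE-complete if $p\ge2$ and $q=0$;
- (c) Ackermann-complete if $p+q\ge2$ and $q\ge1$.

The largest granularity over inputs of size at most $n$ is $2^{2^{n^{\Theta(1)}}}$ in cases (a) and (b). In case (c) it has a computable upper bound, but no primitive recursive one. All lower bounds hold without invariants.

### Upper Bounds

**Lemma 2.** $\mathrm{TP}(\infty,0)$ is in EXPSPACE, with at most doubly exponential granularity.

*Proof.* The only counters of $\mathcal V$ belong to actions outside $O$. Such an action starts at most once per row, because $l_a\ge1$. So the run built in Theorem 2 keeps all counters at most $1$, and its configurations have $\mathrm{poly}(n,T)$ bits. We can guess such a run move by move in exponential space, and Savitch's theorem applies. A shortest such run has at most $2^{\mathrm{poly}(n,T)}$ moves, so Theorem 1 bounds the granularity. ∎

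With a single self-overlapping action, it turns out to be enough to count snaps. Let $\Pi$ be propositional and let $z\ge1$. The multiples of $1/z$ divide $[0,T]$ into *cells*: these points themselves, and the open intervals between them. Two cells are *aligned* if they differ by an integer shift.

A *sketch* gives every cell a finite sequence of happenings, with exactly one (possibly empty) for a point cell. It also gives a number $\#(a,C,C')\in\mathbb N$ for each $a\in A^d$ and cells $C<C'$. The *states of a cell* are the states after its happenings and, for an open cell, also the state in which it is entered. We require the following.

- **S1.** The whole sequence of happenings satisfies conditions 1 and 3.
- **S2.** Each cell $C$ contains $\sum_{C'}\#(a,C,C')$ occurrences of $a_\vdash$ and $\sum_{C'}\#(a,C',C)$ occurrences of $a_\dashv$.
- **S3.** If $\#(a,C,C')>0$, then $\gamma_a$ holds in the states of all cells from $C$ to $C'$, excluding $C'$ if it is a point.
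- **S4.** If $\#(a,C,C')>0$, then $t'-t\in[l_a,u_a]$ for some $t\in C$ and $t'\in C'$.

A *realization* of a sketch places the happenings of each cell at increasing rational times inside it, and pairs starts with ends according to $\#$. By S1–S3, every realization is a valid plan, except that it may violate duration bounds.

A *link* is a triple $(a,C,C')$ with $\#(a,C,C')>0$ in which $C$ and $C'$ are aligned open cells. For any other pair of cells, the differences $t'-t$ either all equal one integer or all lie between the same two consecutive integers. By S4, only instances on links can therefore have an illegal duration.

**Lemma 3.** If a propositional problem has a valid plan of makespan at most $T$, then it has a sketch with $z\le1+4|A^d|(T+1)^2$ in which:

- (i) only actions of $O$ have links;
- (ii) for each action, every cell has at most one outgoing and at most one incoming link;
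- (iii) no happening contains the same snap of a fixed-duration action twice.

*Proof.* Delete repeated instances. Their snaps do not interfere with themselves and so have no effects. This gives (iii).

For each durative action, now pair the $k$-th start with the $k$-th end. The bounds still hold. If the $k$-th end came less than $l_a$ after the $k$-th start, the first $k$ ends would originally have been paired with only $k-1$ starts. The argument for $u_a$ is symmetric. The number of instances running at each time is unchanged, so the plan remains valid.

The *class* of an instance consists of its action, its start row and its end row. The instances of a class are consecutive in the sorted order. *Pin* the first and last instance of each class. Let $z$ be the number of distinct fractional parts among $0$ and the endpoints of pinned instances. By Lemma 1, we may assume that these are $0,1/z,\dots,(z-1)/z$. Reading the happenings and the numbers $\#$ off the plan gives S1, S2 and S4.

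For S3, take a class with rows $i<j$. Let its first and last instances cover $[t_1,e_1)$ and $[t_2,e_2)$. Since $t_2<j\le e_1$, together they cover $[t_1,e_2)$, so $\gamma_a$ holds there. This interval is a union of cells, and it contains every cell that S3 mentions for the class.

An action outside $O$ has at most one instance per class. All its instances are pinned, which gives (i). The instances of an action that start in one open cell are consecutive and not pinned, so they belong to one class. They thus end in one row, and only one cell of that row is aligned with the given cell. The same holds for ends, which gives (ii). ∎

**Lemma 4.** The existence of a sketch as in Lemma 3 is decidable in NEXPTIME. If one exists, then one exists with at most doubly exponentially many occurrences.

*Proof.* Guess $z$, the triples with $\#>0$, and the state at every cell boundary. Check the initial state, the goal, S4, (i), (ii), and S3 for the entry states of open cells.

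For each cell, form a graph whose vertices are pairs of a state and the set of snaps executed in the current happening. An edge either executes one snap, subject to condition 1 and (iii), or closes the happening and empties the set. Closing is allowed only in states satisfying the invariants that S3 requires of this cell. The admissible contents of the cell are the paths between its two boundary states, each paired with the empty set. In a point cell, the path must close exactly once.

By Euler's theorem, given edge multiplicities come from such a path exactly when they satisfy the flow equations and the used edges are connected to its source. Guess the used edges and check connectivity. What remains, together with S2, is an integer linear program of exponential size. Integer programming is in NP, and feasible programs have solutions of polynomial bit length (Papadimitriou 1981). Both claims follow. ∎

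**Lemma 5.** If $p+q=1$, then $\mathrm{TP}(p,q)$ is in NEXPTIME, with at most doubly exponential granularity.

*Proof.* By Lemmas 1, 3 and 4, it suffices to realize any sketch satisfying (i)–(iii) with legal durations. All links belong to one action $a$. By (ii), they form disjoint paths of cells.

Suppose that $l_a<u_a$. A link has $C'=C+k$ for an integer $k$, and $l_a\le k\le u_a$ by S4. If $k<u_a$, we ask that all fractional parts used in $C$ be smaller than all those used in $C'$. The durations on the link then lie in $(k,k+1)$. If $k=u_a$, we ask for the opposite order, and they lie in $(k-1,k)$. Both intervals are legal. An orientation of disjoint paths has no cycle, so all these requests can be met together.

Suppose that $l_a=u_a$. By S4, all starts in an open cell $C$ are paired with ends in $C'=C+l_a$, and conversely. By (iii), the happenings of $C$ containing $a_\vdash$ are as many as the happenings of $C'$ containing $a_\dashv$. Time the first cell of each path arbitrarily. In each following cell, place the happenings containing $a_\dashv$ exactly $l_a$ after the corresponding starts. The cell is open, so its other happenings can be fitted around them in the right order. ∎

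The same sketches handle any number of self-overlapping actions if durations are allowed a tolerance.

**Corollary 1.** There is a NEXPTIME algorithm that takes a propositional problem, a deadline $T$ and a rational $0<\eta<\min_a l_a$, and behaves as follows. It accepts if a valid plan meets the deadline. It accepts only if a valid plan meets the deadline once each $[l_a,u_a]$ is widened to $[l_a-\eta,\,u_a+\eta]$.

*Proof.* Choose a time unit that divides $g$ and is at most $\eta/2$. The deadline remains exponential in the input size. Accept if a sketch as in Lemma 3 exists. Cells have length at most $\eta/2$, so by S4 every realization respects the widened bounds. ∎

### Lower Bounds

Our reductions use a finite automaton to dictate the order of snaps. Fix some durative action names with their bounds, and a nondeterministic finite automaton $\mathcal A$ over their snaps. A *schedule* is a set of instances with legal durations whose snaps occur at distinct positive times and spell a word accepted by $\mathcal A$.

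**Lemma 6.** One can build in polynomial time a propositional problem without invariants in which every valid plan has one occurrence per happening. The durative instances of a valid plan form a schedule. Conversely, every schedule that respects condition 4 extends to a valid plan with the same makespan.

*Proof.* Use a fluent for each state of $\mathcal A$, a fluent $\mathit{free}$, and a fluent $\mathit{want}_h$ for each snap $h$. Initially, $\mathit{free}$ and the initial state hold. The goal asks for $\mathit{free}$ and an accepting state.

A transition of $\mathcal A$ labeled $h$ becomes an instantaneous action. It requires $\mathit{free}$ and its source state, moves to its target state, clears $\mathit{free}$ and sets $\mathit{want}_h$. The snap $h$ requires and clears $\mathit{want}_h$, and sets $\mathit{free}$.

Every occurrence assigns $\mathit{free}$, so no two can be simultaneous. Valid plans thus alternate between a transition and the snap that it requests. Conversely, the transitions of an accepting run can be placed in the gaps of a schedule. ∎

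All reductions use two actions outside $O$: a window $w$ of duration $2$ and a bridge $b$ of duration $9$. The automaton accepts only words of the form

$$(w_\vdash\,\beta_0\,b_\vdash w_\dashv)\,(w_\vdash b_\dashv\,\beta_1\,b_\vdash w_\dashv)\cdots(w_\vdash b_\dashv\,\beta_R\,w_\dashv),$$

where the *bodies* $\beta_i$ consist of snaps of actions in $O$. The *local time* of a snap in $\beta_i$ is its time minus $10i$.

**Lemma 7.** In any schedule, an instance that starts in $\beta_i$ ends in $\beta_{i+1}$ if its duration is in $[9,10]$, and in $\beta_{i+2}$ if its duration is in $[20,21]$. Conversely, $w$ and $b$ can be timed, with makespan $10R+3$, so that each body may use any local times in $J=(\frac32,\frac52)$.

*Proof.* The starts and ends of $w$ alternate, and so do those of $b$, so their pairings are forced. Two snaps in one window are less than $2$ apart. Going from $\beta_i$ to $\beta_{i+k}$ takes $k$ bridges and $k+1$ forward steps inside windows. For $k\ge1$, the distance therefore lies in $(9k,\,11k+2)$. This proves the first claim. For the second, start window $i$ at $10i+1$ and bridge $i$ at $10i+\frac52$. ∎

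**Lemma 8.** $\mathrm{TP}(1,0)$ and $\mathrm{TP}(0,1)$ are NEXPTIME-hard, and can require doubly exponential granularity.

*Proof.* Let $O=\{v\}$, with duration $20$ or $[20,21]$. We simulate a nondeterministic machine with two binary stacks, coded as numbers in the usual way (Minsky 1967). A stack with contents $y$, top symbol last, is the number with binary expansion $1y$.

Even bodies handle the first stack and odd bodies the second. The value of a stack is the number of starts in its latest body. By Lemma 7, this is also the number of ends in its next body. We take $\beta_0=\beta_1=v_\vdash$. The automaton keeps the control state of the machine and implements each operation by one body, with $c\in\{0,1\}$:

| Operation | Body |
|---|---|
| leave unchanged | $(v_\dashv v_\vdash)^+$ |
| push $c$ | $(v_\dashv v_\vdash v_\vdash)^+\,v_\vdash^{\,c}$ |
| pop $c$ | $(v_\dashv v_\dashv v_\vdash)^+\,v_\dashv^{\,c}$ |
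| test for emptiness | $v_\dashv v_\vdash$ |

After acceptance come two bodies in $v_\dashv^+$.

Every schedule describes an accepting computation. Conversely, an accepting computation of $S$ steps gives a schedule with $O(S)$ windows. To time it, give every instance duration $20$. The ends in each body inherit their local times, and the starts are fitted around them inside $J$.

A nondeterministic exponential-time Turing machine, together with its input, becomes a two-stack machine of polynomial size with exponential $S$. A sufficient deadline therefore has polynomially many bits. This proves hardness.

For the granularity, take a deterministic machine of size polynomial in $k$ that puts $2^k$ symbols on a stack in $2^{O(k)}$ steps and then accepts. Every valid plan has at least $2^{2^k}$ happenings in some interval of length $2$. ∎

Applied to arbitrary Turing machines, this reduction also sharpens the result of Gigante et al. (2022). Without a deadline, one self-overlapping action of fixed duration already makes plan existence undecidable.

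**Lemma 9.** $\mathrm{TP}(2,0)$ is EXPSPACE-hard.

*Proof.* Let $O=\{f^0,f^1\}$, both of duration $10$. Equal durations preserve order. By Lemma 7, the binary word written by the starts in $\beta_i$ is thus the word read by the ends in $\beta_{i+1}$.

Take a deterministic Turing machine and an input. We may assume that it uses cells $0,\dots,S$ with $S$ exponential, moves its head at every step, and starts and accepts on cell $0$. We use crossing sequences (Hennie 1965). Body $\beta_i$ describes the entire history of tape cell $i$, with one block per step. The automaton remembers the symbol in the cell, and the machine state if the head is there. To know the initial symbol, it counts bodies up to the length of the input.

In each block, the automaton reads a fixed-length code for the left boundary of the cell and writes one for the right boundary. A code says either that nothing crosses, or that the head crosses in a given direction and state. If the head is on the cell, the two codes must describe exactly the move of the machine. Otherwise nothing may leave the cell and at most one head may enter. The automaton then updates its memory accordingly.

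The first body reads no codes and the last writes none. In both cases this means that nothing crosses. The first body must finish with the head in the accepting state.

In a schedule, all bodies have equally many blocks. Each claimed crossing is checked by the cell that the head leaves. By induction on the steps, the bodies therefore describe the true computation, which must accept. Conversely, an accepting computation gives a schedule with $R=S$, timed as in Lemma 8. We take the deadline $10S+3$. ∎

The last reduction has to transmit the run of a VASS and check all its counters with the same two actions. Copies of $v$ between even bodies will carry the run. Copies of $v$ between odd bodies will act as the counters.

**Lemma 10.** $\mathrm{TP}(1,1)$ and $\mathrm{TP}(0,2)$ are Ackermann-hard.

*Proof.* Take a VASS with $D\ge1$ counters, transitions $\tau_1,\dots,\tau_m$, and distinct initial and final states. By splitting transitions, we may assume that every update $\Delta_k(\tau)$ of a counter $k$ lies in $\{-1,0,1\}$. Let $O=\{f,v\}$, where $f$ has duration $10$ or $[9,10]$, and $v$ has duration $[20,21]$.

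For $0\le k\le D$, put
$$\ell_k(\tau)=D+2-\sum_{1\le i\le k}\Delta_i(\tau).$$
Then $\ell_k(\tau)\ge2$ and $\ell_{k-1}(\tau)-\ell_k(\tau)=\Delta_k(\tau)$. Define the code words

$$c_k(\tau_j)=v^{j}\,f\,v^{2(m-j)}\,f\,v^{j}\,f^{\ell_k(\tau_j)-2}\quad(k<D),\qquad c_D(\tau_j)=f^{\ell_D(\tau_j)} .$$

We extend $c_k$ to sequences by concatenation. We write $c_k^\vdash$ and $c_k^\dashv$ for the same words spelled with start snaps and with end snaps. The automaton accepts the following bodies, with $R=2D+1$.

- $\beta_0=c_0^\vdash(\sigma)$, where $\sigma$ is a path from the initial to the final state in the control graph of the VASS.
- For $1\le k\le D$, $\beta_{2k}$ is any concatenation of blocks $c_{k-1}^\dashv(\tau)\,c_k^\vdash(\tau)$.
- For $0\le k\le D$, $\beta_{2k+1}\in(v_\dashv f_\vdash f_\dashv v_\vdash)^+$. Here $v_\dashv$ is omitted if $k=0$, and both starts are omitted if $k=D$.

*From a schedule to a run.* Let $h^i[s]$ be the local time of the $s$-th occurrence of $h$ in $\beta_i$. By Lemma 7, the starts of $f$ in $\beta_i$ are paired with its ends in $\beta_{i+1}$, and the starts of $v$ in $\beta_i$ with its ends in $\beta_{i+2}$. An instance of $f$ lasts at most $10$, and an instance of $v$ at least $20$. After sorting, we get

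$$f_\dashv^{i+1}[s]\le f_\vdash^{i}[s],\qquad v_\vdash^{i}[s]\le v_\dashv^{i+2}[s].\tag{1}$$

Let $\sigma^k$ be the sequence of transitions used in $\beta_{2k}$, so that $\sigma^0=\sigma$. We first show that $\sigma^{k+1}=\sigma^k$ for $k<D$. Put $i=2k$. By (1) and the shape of $\beta_{i+1}$,

$$f_\dashv^{i+2}[s]\le f_\vdash^{i+1}[s]<f_\dashv^{i+1}[s]\le f_\vdash^{i}[s],$$

and these four sequences have equal length. Together with (1), this shows that $v_\dashv^{i+2}[s']<f_\dashv^{i+2}[s]$ implies $v_\vdash^{i}[s']<f_\vdash^{i}[s]$. So the received word $c_k(\sigma^{k+1})$ has as many letters $f$ as the sent word $c_k(\sigma^k)$. Before its $s$-th letter $f$, it has at most as many letters $v$ as the sent word does.

Suppose that $\sigma^k$ and $\sigma^{k+1}$ agree on a prefix. Since the total numbers of letters $f$ are equal, either both stop there or both continue. Say that they continue with $\tau_j$ and $\tau_{j'}$ respectively. Comparing at the next two letters $f$ gives $j'\le j$ and $2m-j'\le2m-j$. Hence $j'=j$, and by induction $\sigma^{k+1}=\sigma^k$.

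We now check counter $k$, for $1\le k\le D$. Again put $i=2k$. By (1) and the shapes of $\beta_{i-1}$ and $\beta_{i+1}$,

$$f_\dashv^{i}[s]\le f_\vdash^{i-1}[s]<v_\vdash^{i-1}[s]\le v_\dashv^{i+1}[s]<f_\dashv^{i+1}[s]\le f_\vdash^{i}[s],$$

and these six sequences have equal length. So every prefix of $\beta_i$ contains at least as many $f_\dashv$ as $f_\vdash$, and the whole body contains equally many. The block of $\tau$ changes this difference by $\ell_{k-1}(\tau)-\ell_k(\tau)=\Delta_k(\tau)$. Along $\sigma$, counter $k$ therefore stays non-negative and ends at zero. Thus $\sigma$ is an accepting run.

*From a run to a schedule.* Use the accepting run $\sigma$ in every even body. We hand out increasing local times from $J$. For each transition $\tau$ of $\sigma$ in turn, and for $k=0,\dots,D$ in turn, go through the letters of $c_k(\tau)$.

A letter $v$ receives one new time, shared by a $v_\vdash$ in $\beta_{2k}$ and a $v_\dashv$ in $\beta_{2k+2}$. A letter $f$ receives four new times, used in this order:

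1. for a $v_\dashv$ in $\beta_{2k+1}$, if $k>0$;
2. for an $f_\vdash$ in $\beta_{2k+1}$ and an $f_\dashv$ in $\beta_{2k+2}$, if $k<D$;
3. for an $f_\vdash$ in $\beta_{2k}$ and an $f_\dashv$ in $\beta_{2k+1}$;
4. for a $v_\vdash$ in $\beta_{2k+1}$, if $k<D$.

Every body then spells a word of the required form. Snaps that share a local time form an instance of $f$ of duration $10$, or an instance of $v$ of duration $20$.

It remains to pair the $s$-th $v_\vdash$ of $\beta_{2k-1}$ with the $s$-th $v_\dashv$ of $\beta_{2k+1}$. Each transition $\tau$ first creates $\ell_{k-1}(\tau)$ such starts and then $\ell_k(\tau)$ such ends. Counter $k$ stays non-negative and ends at zero. So the pairing is a bijection, and each start has a smaller local time than its end. Since $J$ has length $1$, these durations lie in $(20,21)$.

The problem therefore has a valid plan of makespan $20D+13$ if the VASS has an accepting run, and no valid plan otherwise. ∎

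*Proof of Theorem 4.* Case (a) is Lemmas 5 and 8. Case (b) is Lemmas 2 and 9, with the granularity lower bound inherited from $\mathrm{TP}(1,0)$. Case (c) is Theorem 3 and Lemma 10.

There are finitely many inputs of each size, so Theorem 3 also gives a computable bound on the granularity. Suppose that there were a primitive recursive bound in case (c). The plans of Lemma 10 have one occurrence per happening, so those with quantum $1/N$ have at most $TN+1$ occurrences. Exhaustive search would then decide VASS reachability in primitive recursive time, which is impossible. ∎

## Conclusion

We have shown that dense-time planning with self-overlap is decidable under a deadline, for resource problems with positive constant duration bounds. A sufficient time quantum can then be computed from the problem and the deadline. For propositional problems, the complexity depends only on how many actions may self-overlap and on whether their durations vary. Two such actions, one of variable duration, already defeat every primitive recursive rule for choosing the quantum. The compilation is doubly exponential and is meant as a decision procedure, and we make no claim about its practical performance.

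Two directions remain open. The first is to find which forms of continuous change preserve decidability under a deadline. The second is to test whether the integer programs behind Corollary 1 can serve as a practical encoding when many copies of an action run at once.
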